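# Storage Limits of Variance-Reduced Learning under Random Reshuffling: A Square-Root Law for Arbitrary Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAGA evaluates one gradient per sample and stores $N$ vectors, while SVRG and AVRG store a few vectors and evaluate additional gradients. This paper determines what can be achieved under random reshuffling when both resources are limited. First, we consider any algorithm that evaluates one gradient per sample and carries $mM$ bits between epochs, where $M$ is the dimension and $m\le N$. In high dimension, it needs $\widetilde\Omega(\sqrt{\kappa/m})$ epochs on smooth, strongly convex losses with condition number $\kappa$. No span assumption is made, so the bound covers every way of quantizing, sketching or hashing the gradient table. Second, we give an algorithm that matches the bound for every $m$, up to logarithmic factors. With constant storage, therefore, no one-gradient method improves on accelerated full-gradient descent beyond such factors, and a second gradient per sample is worth as much as the entire SAGA table.

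## I. Introduction and Motivation

Variance-reduced methods pay for their linear convergence in one of two ways. SAGA [2] keeps a table of $N$ gradients. SVRG [3] keeps a few vectors but evaluates each sampled loss at two points. Ying, Yuan and Sayed [1] proved that SAGA converges linearly under random reshuffling (RR). They also introduced AVRG, which uses constant storage and $2N$ gradients per epoch. Their comparison table contains no method with both constant storage and $N$ gradients per epoch.

One such method is immediate: accumulate the full gradient during each epoch and take an accelerated step [12]. It needs on the order of $\sqrt\kappa$ epochs, however large $N$ is. One might hope to do much better with a compressed table.

Existing results do not decide this question. Later analyses under RR improved the $\kappa^2$ epochs of [1] to order $\kappa$ [4], [5], and further low-storage methods appear in [6], [7]. All of them use a table or additional evaluations. The finite-sum lower bound of [8] does not restrict storage, and the one in [9] concerns knowledge of the sample index. The storage lower bounds in [10], [11] concern a single nonsmooth function and the dependence on its dimension.

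We prove that, up to logarithmic factors, the optimal number of epochs with one gradient per sample and storage for $m\le N$ vectors is
$$1+\sqrt{\kappa/m}.$$
The main contribution is the lower bound, Theorem 1. It applies to arbitrary randomized algorithms that receive exact gradients, may query anywhere, and have unlimited storage within each epoch. The difficulty is that an algorithm need not store vectors at all. It may keep a fraction of a bit per coordinate about every sample, or joint hashes of many samples, so counting stored directions proves nothing. The matching upper bound, Theorem 2, combines known techniques.

The lower bound starts from Nesterov's chain [12], with hidden directions as in [8]. Its first lemma is similar in spirit to presampling in cryptography [13]. The upper bound uses the exchange argument of [14]–[16] and the outer acceleration of [17].

We write $Q_n(w)=Q(w;x_n)$ for the loss of sample $n$ and consider
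$$w^\star=\arg\min_{w\in\mathbb R^M}J(w),\qquad J(w)=\frac1N\sum_{n=1}^NQ_n(w).\tag{1}$$

**Assumption 1 (Loss functions).** Each $Q_n$ is convex with a $\delta$-Lipschitz gradient, and $J$ is $\nu$-strongly convex. The scale is fixed by $\|w^\star\|\le1$ and $\|\nabla Q_n(0)\|\le\delta$. We put $\kappa=\delta/\nu$ and take $N,\kappa\ge2$.

The letters $C,c$ denote positive absolute constants whose values may change. Relative entropy is denoted by $\mathrm{KL}$, and $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$.

## II. One-Gradient Algorithms with Random Reshuffling

### A. Operation of the Algorithms

---
**General one-gradient algorithm with $S$ bits**

**Repeat** for each epoch $t$:

1. A fresh uniform permutation $\sigma^t$ is drawn and kept hidden.
2. For $i=1,\dots,N$, the algorithm sees $n=\sigma^t(i)$, chooses any $w\in\mathbb R^M$, and receives $\nabla Q_n(w)$.
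3. The algorithm keeps a state of $S$ bits and forgets everything else.

**Output** an estimate $\widehat w$.

---

All decisions are arbitrary measurable functions of the available information. They may use a random string that is not charged to storage. The algorithm is *$\epsilon$-accurate* if $\|\widehat w-w^\star\|^2\le\epsilon$ with probability at least $2/3$ on every problem satisfying Assumption 1.

### B. A Difficult Family of Losses

Fix an integer $1\le m\le N$. Let $q=\lceil M/m\rceil$ and $p=q/M\in[1/m,2/m]$. For an integer $T\le\sqrt\kappa$, put
$$R=10\sqrt T,\quad \vartheta=\frac1{100T^2},\quad \nu_0=\frac p{400T^2},\quad R_1=\frac{100mR^2}{\vartheta},\quad b=\frac{\vartheta^2}{3200NT}.$$
We then choose, in this order, sufficiently large absolute constants $C_1,C_2,C_3$, and take
$$\tau=(N\kappa)^{-C_1},\qquad s=\lceil C_2\ln(N\kappa)\rceil,\qquad M\ge(N\kappa)^{C_3}.\tag{2}$$
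Call a quantity *moderate* if it is at most $(N\kappa)^C$ with $C$ independent of $C_2,C_3$. Thus $2^s$ exceeds each of the finitely many moderate quantities below, and $M$ exceeds any fixed power of $2^s$ that we need. We take $T$ to be a multiple of $2s$.

A random vector or matrix is *standard* if its entries are independent $\mathcal N(0,1/M)$. The losses have three independent ingredients.

- **Links.** The matrix $\bar V=[v_1,\dots,v_T]\in\mathbb R^{M\times T}$ is standard. We cut it into segments $V_1,V_2,\dots$ of $2s$ columns. The first $s$ columns of a segment are its *buffer*, and the rest are its *core*.
- **Pairs.** Let $P$ be the law of $(c,B)$ for which $c/(NR_1)\in\mathbb R^M$ and $B\in\mathbb R^{q\times M}$ are independent and standard. A pair is *regular* if $\|c\|\le2NR_1$ and $\|B\|\le3$. We draw the pairs $G_n=(c_n,B_n)$ from $P^{\otimes N}$, conditioned on all of them being regular and on $\|\frac1N\sum_nc_n\|\le\tau$.
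- **Gate data.** For each sample $n$ and segment $a$, we independently draw a standard $\beta_{n,a}\in\mathbb R^q$, a uniform $\beta'_{n,a}\in[-1,1]$, and a uniform $u_{n,a}\in[\vartheta^2/32,\vartheta^2/16]$.

Fix a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the cutoff $\chi(w)=\zeta(3-\|w\|/R)$ and the gates $g_{n,a}(w)=\zeta\big((\|V_a^{\mathsf T}w\|^2-u_{n,a})/b\big)$. With $\alpha_0=1$ and a large absolute constant $C_0$, let
$$f_n(w)=\min_{\alpha\in\mathbb R^T}\Big\{\tfrac12\|B_n(w-\bar V\alpha)\|^2+\frac p{16}\sum_{k=1}^T(\alpha_k-\alpha_{k-1})^2+p\vartheta\|\alpha\|_1\Big\},\tag{3}$$
$$e_n(w)=\sum_a\big(\beta_{n,a}^{\mathsf T}B_nw+\beta'_{n,a}\big)\,g_{n,a}(w)\prod_{a'>a}\big(1-g_{n,a'}(w)\big),\tag{4}$$
$$Q_n(w)=c_n^{\mathsf T}w+\chi(w)\big(f_n(w)+\tau e_n(w)\big)+C_0(\|w\|-R)_+^2+\nu_0\|w\|^2.\tag{5}$$

The $\ell_1$ term hides a link until the algorithm comes close to it along the chain. The large offsets $c_n$ nearly cancel in $J$, but they mask individual gradients. The matrix $B_n^{\mathsf T}B_n$ maps a unit vector to a signal of size $p$ plus a fluctuation of size $\sqrt p$, so one unmasked gradient says little about a link. The term $e_n$ makes the exact oracle behave like a slightly noisy one when a new segment is first entered.

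### C. Properties of the Stored Information

Whatever is known about one sample is described by a conditional law $\pi$ of its pair $(c,B)$, supported on regular pairs. We measure this knowledge by
$$\iota=\frac1N+\frac1M\,\mathrm{KL}(\pi\|P).$$
Append an independent standard $q\times M$ block to $B$, call the result $\mathbf B$, and put $A=\mathbf B^{\mathsf T}\mathbf B$. We identify $\mathbb R^M$ with the first $M$ coordinates of $\mathbb R^{2M}$.

Throughout, $\mathcal O\subset\mathbb R^M$ is a fixed subspace of dimension at most $T$, which will hold the links already found. The set $\Omega$ is finite, with $\ln|\Omega|\le\sqrt M$. Let $h=2s+4$ and $\mathcal D=\{m,2m,4m,\dots,64^sm\}$.

The first lemma shows that arbitrary knowledge is weak outside a subspace of small dimension.

**Lemma 1 (Localization of knowledge).** There are nested subspaces $\mathcal S_D\supset\mathcal O$ of $\mathbb R^{2M}$, for $D\in\mathcal D$, that depend only on $\pi$ and $\mathcal O$, satisfy $\dim\mathcal S_D\le\dim\mathcal O+2hD$, and have the following property.

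Let $\mathcal E\perp\mathcal S_D$ have dimension at most $h$. For each $\omega\in\Omega$, fix orthogonal vectors $x_\omega,k_\omega\in\mathcal E$ with $\|k_\omega\|=1$. Let $u_\omega$ be a function of $(c,A|_{\mathcal S_D},Ax_\omega)$ with $\|u_\omega\|\le1$. Then
$$\mathbb E\max_\omega\Big[\big(u_\omega^{\mathsf T}(A-pI)k_\omega\big)^2+\big(\|\mathbf Bk_\omega\|-\sqrt p\big)^2\Big]\le\frac{C\iota}D.\tag{6}$$
**Proof:** See Appendix A. ∎

Now fix $w\in\mathbb R^M$ with $\|w\|\le3R$, and $V\in\mathbb R^{M\times s}$ with $\|V\|\le2$. Suppose each *message* $\omega\in\Omega$ specifies vectors $o\in\mathcal O$ and $\alpha\in\mathbb R^s$ of norm at most $R_1$. For an independent standard $\beta\in\mathbb R^q$, define
$$Y=c+\chi(w)B^{\mathsf T}\big(B(w-o-V\alpha)+\tau\beta\big),\qquad \Delta=B^{\mathsf T}\beta/\tau,\tag{7}$$
$$r^2(w,\mathcal S)=\tau^2+\min_{\|\alpha'\|\le R_1}\operatorname{dist}^2(w-V\alpha',\mathcal S).$$
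The conditional mean of $\Delta$ measures how sensitive the observation $Y$ is to a shift of the links. Let $\mathcal S'_D$ be the projection of $\mathcal S_D$ onto $\mathbb R^M$.

**Lemma 2 (Value of one gradient).** If $\omega$ is any function of $B$, then
$$\mathbb E\big\|\mathbb E[\Delta\mid\omega,Y]\big\|^2\le Cs\,\iota\Big(\sum_{D\in\mathcal D}\frac1{D\,r^2(w,\mathcal S'_D)}+\frac{64^{-s}}{\tau^2}\Big).\tag{8}$$
**Proof:** See Appendix B. ∎

### D. Lower-Bound Analysis

We will cut each epoch into short windows and model each window by a game. For $\alpha\in\mathbb R^s$, let $|\alpha|_*^2=\sum_k4^k\alpha_k^2$.

A *game* has a pool of $L\le N$ samples, a subspace $\mathcal O$, and a joint law of regular pairs $G=(G_n)$. It has *budget* $\lambda$ if this law has density at most $e^{\lambda M}$ with respect to $P^{\otimes L}$. Independently of $G$ and of each other, we draw a standard $V\in\mathbb R^{M\times s}$, a uniform ordering $n_1,\dots,n_L$, standard vectors $\beta_i$, and one referee's coin per step. Step $i$ proceeds as follows.

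1. The player sees $n_i$ and chooses $w_i$ with $\|w_i\|\le3R$, using the indices and answers so far.
2. The referee sees $n_i,w_i,B_{n_i},V$ and its coin, and chooses a message $\omega_i$. One message, called *closed*, has $o_i=0$ and $\alpha_i=0$. Any other message is allowed only if
$$\|V\|\le2\quad\text{and}\quad|\alpha_i|_*\le2|V^{\mathsf T}w_i|_*+R_1.\tag{9}$$
3. The answer is $(\omega_i,G_{n_i})$ if the message is closed, and $(\omega_i,Y_i)$ otherwise. Here $Y_i$ and $\Delta_i$ are given by (7) with $G_{n_i}$ and $\beta_i$.

Let $Z$ be a finite-valued variable such that $(G,Z)$ is independent of the remaining randomness. Let $\mathcal T_{i,j}$ be generated by $Z$, $V$, the first $i$ indices and answers, and the *last* $j$ indices of the ordering together with their pairs. Let $\Sigma_i$ be the $M\times s$ matrix whose column $k$ is $2^k\sum_{l\le i}\alpha_{l,k}\Delta_l$.

The next lemma shows that, in random order, the contributions of different samples add in squares. This is what defeats joint hashes.

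**Lemma 3 (Accumulation under reshuffling).** If $i\le K$ and $L\ge5K$, then
$$\mathbb E\big\|\mathbb E[\Sigma_i\mid\mathcal T_{i,0}]\big\|_F^2\le6\sum_{l\le i}d_l,\qquad d_l=\mathbb E\Big[|\alpha_l|_*^2\,\big\|\mathbb E[\Delta_l\mid\mathcal T_{l,3K}]\big\|^2\Big].\tag{10}$$
**Proof:** See Appendix C. ∎

By Lemma 2, a useful query must lie near a subspace on which the stored information is concentrated. We treat that subspace as further stored information and repeat the argument on the earlier steps. Each repetition gains a constant factor, because a short random window meets only a small share of any information fixed in advance.

**Lemma 4 (Slow progress within a window).** Let $\theta=c/s^5$ with $c$ sufficiently small. In every game with budget $ms$, and for every $i\le\lfloor\theta L\rfloor+1$,
$$\mathbb E|V^{\mathsf T}w_i|_*^2\le30\,mR^2R_1^2/\tau^2.\tag{11}$$
**Proof:** See Appendix D. ∎

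The right-hand side is moderate, while the last link has weight $4^s$. A window is therefore very unlikely to get through a segment.

**Theorem 1 (Lower bound for arbitrary algorithms).** There are absolute constants $C,c$ with the following property. Let $1\le m\le N$, $M\ge(N\kappa)^C$ and $\epsilon\le(N\kappa)^{-C}$. Every $\epsilon$-accurate one-gradient algorithm with $S\le mM$ bits runs for at least
$$\frac{c}{\ln^7(N\kappa)}\sqrt{\frac\kappa m}\tag{12}$$
epochs. This holds even if every loss is $\nu$-strongly convex.

**Proof:** See Appendix E. ∎

**Remark:** With storage for $O(1)$ vectors at polylogarithmic precision, (12) is $\widetilde\Omega(\sqrt\kappa)$ for every $N$. At the other extreme, when $\kappa\approx N$, a polylogarithmic number of epochs requires $\widetilde\Omega(NM)$ bits, which is the size of the SAGA table.

## III. Variance-Reduced Learning with a Partial Table

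Let $800\le m\le N$, $\mu=1/(400\delta)$ and $\rho=800\delta/m$. For a center $z$, let $H_n(w)=Q_n(w)+\frac\rho2\|w-z\|^2$. Denote the average of the $H_n$ by $H$ and its minimizer by $w^\circ$. The following two-epoch round improves an estimate $y$ of $w^\circ$.

---
**Partial-table round with random reshuffling**

**First epoch:** Evaluate every loss at $y$ and accumulate $\nabla H(y)$. Store $n$ and $\nabla H_n(y)$ for the first $m$ arrivals.

**Second epoch:** Draw $k$ uniformly from $\{0,\dots,m-1\}$ and set $w=y$. For the first $k$ stored samples $n$ to arrive, update
$$w\leftarrow w-\mu\big[\nabla H_n(w)-\nabla H_n(y)+\nabla H(y)\big].\tag{13}$$

**Return** $y^+=w$.

---

### A. Useful Properties

The round uses at most one gradient per sample and stores $m+O(1)$ vectors. If a second gradient is allowed, as in AVRG, then $\nabla H_n(y)$ can be recomputed, and we may take $m=N$ with no table. The complete algorithm applies Nesterov's method to the envelope $J_\rho(z)=\min_wH(w)$. Repeated rounds supply its gradient $\rho(z-w^\circ)$.

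**Table I.** Guarantees under RR, omitting logarithmic factors.

| Method | Gradients per epoch | Stored vectors | Epochs |
|---|---|---|---|
| SAGA, as analyzed in [1] | $N$ | $N$ | $\kappa^2$ |
| AVRG, as analyzed in [1] | $2N$ | $1$ | $\kappa^2$ |
| Accelerated full gradient | $N$ | $1$ | $\sqrt\kappa$ |
| Theorem 2, recomputing | $2N$ | $1$ | $1+\sqrt{\kappa/N}$ |
| Theorem 2, partial table | $N$ | $m$ | $1+\sqrt{\kappa/m}$ |
| Any algorithm (Theorem 1) | $N$ | $m$ | at least $\sqrt{\kappa/m}$ |

### B. Convergence Analysis

Introduce the energy function
$$W(y)=\rho\|y-w^\circ\|^2+\frac{\Gamma(y)}{8\delta},\qquad\Gamma(y)=\frac1N\sum_n\|\nabla H_n(y)-\nabla H_n(w^\circ)\|^2.$$

**Lemma 5 (Contraction of one round).** It holds that $\mathbb E\,W(y^+)\le\frac12W(y)$.

**Proof:** See Appendix F. ∎

**Theorem 2 (Matching upper bound).** Let $1\le m\le N$, $0<\epsilon<1$ and $\ell=\ln(N\kappa/\epsilon)$. In every dimension there is an $\epsilon$-accurate one-gradient algorithm with $O(mM\ell)$ bits and
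$$O\big((1+\sqrt{\kappa/m})\,\ell^2\big)$$
epochs. With two gradients per sample, $O(M\ell)$ bits and $O((1+\sqrt{\kappa/N})\ell^2)$ epochs suffice.

**Proof:** See Appendix G. ∎

**Remark:** Take $\epsilon=(N\kappa)^{-C}$ and $M\ge(N\kappa)^C$. For $CM\ell\le S\le NM$, the two theorems show that the optimal number of epochs is $1+\sqrt{\kappa M/S}$, up to powers of $\ln(N\kappa)$.

## IV. Discussion and Future Work

Under RR, the benefit of variance reduction requires either a table or repeated evaluations, and Theorems 1 and 2 give the value of a table of each size. These are worst-case statements in high dimension. They do not exclude savings for structured losses such as linear models.

The lower bound uses the fact that every epoch has a fresh order that is revealed one index at a time. It makes no claim about orders known in advance or about sampling with replacement. We have not optimized the logarithmic factors or treated oracles that also return function values.

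## Appendix A. Proof of Lemma 1

We extend $\pi$ and $P$ to $(c,\mathbf B)$, which does not change their relative entropy. By (2), all subspaces below have dimension at most $M^{1/4}\le\sqrt q$, and $M^{-1/2}\le\iota/D$ for all $D\in\mathcal D$.

For a subspace $\mathcal S$, let $\mathcal F_{\mathcal S}$ be generated by $(c,A|_{\mathcal S})$, and let $A_{\mathcal S}=\mathbf B^{\mathsf T}P_{\mathbf B\mathcal S}\mathbf B$. If the columns of $E$ are a basis of $\mathcal S$, then $A_{\mathcal S}=AE(E^{\mathsf T}AE)^{-1}E^{\mathsf T}A$. Hence $A_{\mathcal S}$ is $\mathcal F_{\mathcal S}$-measurable, and $0\preceq A_{\mathcal S}\preceq A$. Rotational invariance gives the usual Wishart decomposition:

**(W)** Under $P$ and given $\mathcal F_{\mathcal S}$, the matrix $A-A_{\mathcal S}$ has the law of $\widetilde B^{\mathsf T}\widetilde B$, where $\widetilde B$ is standard, has $q-\dim\mathcal S$ rows, and acts on $\mathcal S^\perp$.

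Let $\mathcal K(\mathcal S)$ be $1/M$ times the relative entropy of $\pi$ with respect to $P$ on $\mathcal F_{\mathcal S}$. It increases with $\mathcal S$ and lies in $[0,\iota]$. We use the Donsker–Varadhan inequality $\mathbb E_\pi\xi\le\mathrm{KL}(\pi\|P)+\ln\mathbb E_Pe^\xi$.

Suppose $\mathcal S\subset\mathcal S^+$, and the variables $\xi_\omega$ are $\mathcal F_{\mathcal S^+}$-measurable with $\mathbb E_P[e^{cM\xi_\omega^2}\mid\mathcal F_{\mathcal S}]\le C$. Applying the inequality conditionally, with the chain rule, gives
$$\mathbb E_\pi\max_\omega\xi_\omega^2\le C\big(\mathcal K(\mathcal S^+)-\mathcal K(\mathcal S)+M^{-1/2}\big).\tag{14}$$

*Choice of the subspaces.* For $\mathcal E\perp\mathcal S$ of dimension $h$, define
$$\gamma(\mathcal S,\mathcal E)=\mathcal K(\mathcal S+\mathcal E)-\mathcal K(\mathcal S)+\mathbb E_\pi\operatorname{tr}(P_{\mathcal E}A_{\mathcal S}).$$
Start from $\mathcal S^0=\mathcal O$. Let $\mathcal S^{l+1}=\mathcal S^l\oplus\mathcal E^l$, where $\mathcal E^l$ attains at least half the supremum of $\gamma(\mathcal S^l,\cdot)$. By lower semicontinuity these choices can be made from countable dense families, and hence measurably in $\pi$.

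Under $P$, the variable
$$M\sum_{l<2D}\operatorname{tr}(P_{\mathcal E^l}A_{\mathcal S^l})=M\sum_{l<2D}\|P_{\mathbf B\mathcal S^l}\mathbf BP_{\mathcal E^l}\|_F^2$$
is chi-square with at most $\sqrt M$ degrees of freedom. Its mean under $\pi$ is therefore at most $4M\iota+2\sqrt M$. The increments of $\mathcal K$ telescope, so $\sum_{l<2D}\gamma(\mathcal S^l,\mathcal E^l)\le7\iota$. Hence some $l\in[D,2D)$ has $\sup_{\mathcal E}\gamma(\mathcal S^l,\mathcal E)\le14\iota/D$. We take $\mathcal S_D=\mathcal S^l$.

*Proof of (6).* Write $\mathcal S=\mathcal S_D$ and enlarge $\mathcal E$ to dimension $h$. Fix $\omega$, drop it from the notation, and put $\mathcal U=\mathcal S+\mathbb Rx$. Define the $\mathcal F_{\mathcal S+\mathcal E}$-measurable variables
$$\xi_1=\sqrt{k^{\mathsf T}(A_{\mathcal U}-A_{\mathcal S})k},\qquad \xi_2=\min\{|u^{\mathsf T}(A-A_{\mathcal U}-pI)k|,26\},\qquad \xi_3=\sqrt{k^{\mathsf T}(A-A_{\mathcal S})k}-\sqrt p.$$
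Each satisfies the hypothesis of (14):

- By (W), $\xi_1=\|P_{\mathbb R\widetilde Bx}\widetilde Bk\|$. Since $k\perp x$, this is zero or the absolute value of an $\mathcal N(0,1/M)$ variable.
- Given $\mathcal F_{\mathcal U}$, the vector $u$ is fixed. By (W), $u^{\mathsf T}(A-A_{\mathcal U})k$ is a sum of at most $M$ independent products of Gaussians with variances at most $1/M$. Its mean is within $M^{-3/4}$ of $pu^{\mathsf T}k$. Bernstein's inequality and the truncation give the claim for $\xi_2$.
- By (W), $\sqrt M(\xi_3+\sqrt p)$ is a chi variable whose mean is within $2$ of $\sqrt q$. Gaussian concentration applies.

When $\|\mathbf B\|\le5$, we have $\|A_{\mathcal U}k\|^2\le25\,k^{\mathsf T}A_{\mathcal U}k$, and so
$$|u^{\mathsf T}(A-pI)k|\le\xi_2+5\sqrt{k^{\mathsf T}A_{\mathcal S}k+\xi_1^2},\qquad\big|\|\mathbf Bk\|-\sqrt p\big|\le|\xi_3|+\sqrt{k^{\mathsf T}A_{\mathcal S}k}.$$
Moreover, $k^{\mathsf T}A_{\mathcal S}k\le\operatorname{tr}(P_{\mathcal E}A_{\mathcal S})$ for every $\omega$. The event $\|\mathbf B\|>5$ requires the appended block to have norm above $4$, so it contributes $O(e^{-cM})$. By (14), the left side of (6) is at most $C(\gamma(\mathcal S,\mathcal E)+M^{-1/2})\le C\iota/D$. ∎

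## Appendix B. Proof of Lemma 2

Choose a unit vector $e$ in the appended coordinates that is orthogonal to all $\mathcal S_D$, and realize $\beta$ as $\mathbf Be$. For each message put $x=w-o-V\alpha+\tau e$. Then $Y-c$ and $\Delta$ are the first $M$ coordinates of $\chi(w)Ax$ and $(A-pI)e/\tau$, respectively.

Let $u=u(\omega,Y)\in\mathbb R^M$ be a unit vector along $\mathbb E[\Delta\mid\omega,Y]$. By Jensen's inequality, it suffices to bound $\mathbb E(u^{\mathsf T}(A-pI)e/\tau)^2$.

Let $x_D=P_{\mathcal S_D^\perp}x$ for $D\in\mathcal D$, and let $x_{2D}=\tau e$ for the largest $D$. Put $k_D=x_D/\|x_D\|^2$. Then
$$e/\tau=k_m+\sum_{D\in\mathcal D}(k_{2D}-k_D),\qquad \|x_D\|\ge r(w,\mathcal S'_D)\quad(D\in\mathcal D).\tag{15}$$

*The differences.* Since $x_{2D}^{\mathsf T}x_D=\|x_{2D}\|^2$, the vector $k_{2D}-k_D$ is orthogonal to $x_D$ and has norm at most $1/\|x_{2D}\|$. As $\omega$ varies, $x_D$ and $x_{2D}$ stay in two projections of the span of $w$, $e$ and the columns of $V$. They therefore lie in one subspace $\mathcal E\perp\mathcal S_D$ of dimension at most $h$. For a fixed message, $Y$ is a function of $(c,A|_{\mathcal S_D},Ax_D)$. Lemma 1 gives
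$$\mathbb E\big(u^{\mathsf T}(A-pI)(k_{2D}-k_D)\big)^2\le\frac{C\iota}{D\min_\omega\|x_{2D}\|^2}.\tag{16}$$

*The first term.* For a fixed message, let $k=k_m/\|k_m\|$ and $\varrho=\|\mathbf Bk\|$. Write $Ak/\varrho=\varrho k+g_\omega$. Then $\|g_\omega\|\le\|\mathbf B\|$, and under $P$ the vector $g_\omega$ is standard on $k^\perp$. We have
$$(A-pI)k=\sqrt p\,g_\omega+(\varrho-\sqrt p)\big[(\varrho+\sqrt p)k+g_\omega\big].$$
At the realized message, the second summand has mean square at most $C\iota/m$, by Lemma 1 and the tail bound on $\|\mathbf B\|$.

For the first summand we use the offset. The difference $Y-c$ is a function of $\mathbf B$ with mean square at most $CR_1^2$. Translation preserves volume, so the law of $(Y,\mathbf B)$ has relative entropy
$$\mathrm{KL}(\pi\|P)+\frac M{2N^2R_1^2}\,\mathbb E\big(\|Y\|^2-\|c\|^2\big)\le CM\iota$$
with respect to $P$. If $(Y,\mathbf B)$ had law $P$, each $u(\omega,Y)^{\mathsf T}g_\omega$ would be conditionally centered Gaussian with variance at most $1/M$. The Donsker–Varadhan inequality yields $\mathbb E\max_\omega(u(\omega,Y)^{\mathsf T}g_\omega)^2\le C\iota$. Since $p\le2/m$,
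$$\mathbb E\big(u^{\mathsf T}(A-pI)k_m\big)^2\le\frac{C\iota}{m\,r^2(w,\mathcal S'_m)}.\tag{17}$$
There are $6s+2$ terms in (15). Combining (16) and (17) by Cauchy–Schwarz proves (8). ∎

## Appendix C. Proof of Lemma 3

Let $F_l(j)=\mathbb E\|\mathbb E[\Sigma_l\mid\mathcal T_{l,j}]\|_F^2$. This is nondecreasing in $j$, and $F_0=0$. Fix $j<3K$ and put $X=\mathbb E[\Sigma_{l-1}\mid\mathcal T_{l-1,j}]$. Then
$$\mathbb E[\Sigma_l\mid\mathcal T_{l,j}]=X+\mathbb E[\Sigma_{l-1}-X\mid\mathcal T_{l,j}]+\mathbb E[\Sigma_l-\Sigma_{l-1}\mid\mathcal T_{l,j}].$$
The last two terms have mean zero given $\mathcal T_{l-1,j}$, so they are orthogonal to $X$. For the last term this holds because $\beta_l$ is centered and independent of $\mathcal T_{l-1,j}$, $\alpha_l$ and $B_{n_l}$. Its mean square is at most $d_l$.

For the middle term, enlarge $\mathcal T_{l,j}$ to the field generated by $\mathcal T_{l-1,j}$, $n_l$, $G_{n_l}$, $\beta_l$ and the referee's coin at step $l$. The last two are independent of $\Sigma_{l-1}$ and the rest, and can be dropped. Exchanging positions $l$ and $L-j$ of the ordering preserves the joint law and does not affect the first $l-1$ steps. Hence the middle term has mean square at most $F_{l-1}(j+1)-F_{l-1}(j)$. We obtain
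$$F_l(j)\le F_{l-1}(j)+2\big(F_{l-1}(j+1)-F_{l-1}(j)\big)+2d_l.$$
Summing over $j<j_0$, where $j_0\le3K$, and using monotonicity gives
$$\sum_{j<j_0}F_l(j)\le\sum_{j<j_0}F_{l-1}(j)+2F_{l-1}(j_0)+2j_0d_l\le\sum_{j<j_0+2}F_{l-1}(j)+6Kd_l.$$
Start from $l=i$ and $j_0=K$, and iterate down to $l=1$. The result is $KF_i(0)\le6K\sum_{l\le i}d_l$. ∎

## Appendix D. Proof of Lemma 4

Let $K=\lfloor\theta L\rfloor$. If $K=0$, then $w_1$ is independent of $V$ and the claim is immediate. Otherwise, for $\ell=0,\dots,2s$, put
$$L_\ell=L-(2s-\ell)\lfloor L/(4s)\rfloor\ge L/2\ge5K,\qquad\lambda_\ell=ms+2s-\ell.$$
Define
$$\Phi_\ell=\sup\frac1D\,\mathbb E\,\frac{|V^{\mathsf T}w_i|_*^2}{r^2(w_i,\mathcal S)}.$$
The supremum runs over:

- all games with pool size $L_\ell$ and budget $\lambda_\ell$;
- all $i\le K+1$ and $D\in\mathcal D$;
- all random subspaces $\mathcal O\subset\mathcal S\subset\mathbb R^M$ with $\dim\mathcal S\le\dim\mathcal O+2hD$, such that $(G,\mathcal S)$ is independent of the remaining randomness.

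Clearly $\Phi_0\le4^sR_1^2/\tau^2$. We will show that
$$\Phi_\ell\le\tfrac12\Phi_{\ell-1}+R_1^2/\tau^2.\tag{18}$$
This gives $\Phi_{2s}\le3R_1^2/\tau^2$. Taking $D=m$ and $\mathcal S=\mathcal O$, for which $r^2\le10R^2$, then proves (11). To prove (18), fix a game and $i,D,\mathcal S$ at level $\ell$.

*Step 1: Discretizing the subspace.* Replace each vector of an orthonormal basis of $\mathcal S\cap\mathcal O^\perp$ by a nearest point in a net of the unit sphere with mesh $\tau/(3R_1\sqrt{2hD})$. Let $Z$ be the resulting list. Its range $\mathcal Z$ satisfies $\ln|\mathcal Z|\le Cs^2DM$.

Let $\mathcal W$ be the span of $Z$, $\mathcal O$ and the columns of $V$, and put $\hat r^2=\tau^2+\operatorname{dist}^2(w_i,\mathcal W)$. If $\|V\|\le2$, then $\|w_i-V\alpha'\|\le3R_1$ whenever $\|\alpha'\|\le R_1$. The replacement therefore increases the relevant distance by at most $\tau$, and $\hat r^2\le3r^2(w_i,\mathcal S)$. The event $\|V\|>2$ contributes at most $1$ to the expectation defining $\Phi_\ell$.

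*Step 2: Relating progress to $\Sigma_{i-1}$.* In this step $v_k$ denotes column $k$ of $V$. Put $\Xi_k=\sum_{l<i}\alpha_{l,k}\Delta_l$. Condition on $G$ and the ordering, and run the player with a fixed sequence of messages in place of the referee's. Then $w_i$ is a function of the Gaussian vectors $z_l=\tau\beta_l-B_{n_l}V\alpha_l$, $l<i$, and
$$\mathbb E\big[z_l(v_k+\Xi_k)^{\mathsf T}\big]=\alpha_{l,k}B_{n_l}/M-\alpha_{l,k}B_{n_l}/M=0.$$
Thus $v_k+\Xi_k$ is independent of $w_i$. It is centered Gaussian with covariance at most $(1+9NR_1^2/\tau^2)I/M$.

The true run coincides with one of at most $e^{N\sqrt M}$ such runs. By the Gaussian maximal inequality, in the true run $\mathbb E((v_k+\Xi_k)^{\mathsf T}w_i)^2$ is at most a moderate quantity times $M^{-1/2}$. The same bound holds for $\mathbb E(\Xi_k^{\mathsf T}P_{\mathcal W}w_i)^2$, since independence of $\beta_l$ gives $\mathbb E\|P_{\mathcal W}\Delta_l\|^2\le9M^{1/4}/(M\tau^2)$.

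Now write
$$v_k^{\mathsf T}w_i=(v_k+\Xi_k)^{\mathsf T}w_i-\Xi_k^{\mathsf T}P_{\mathcal W}w_i-\Xi_k^{\mathsf T}P_{\mathcal W^\perp}w_i.$$
Take the conditional expectation given $\mathcal T_{i-1,0}$ and $n_i$. These determine $V$, $w_i$ and $\mathcal W$, and $n_i$ carries no further information about $\Xi_k$. Divide by $\hat r$, square, and sum with weights $4^k$. Step 1 and Lemma 3 give
$$\mathbb E\,\frac{|V^{\mathsf T}w_i|_*^2}{r^2(w_i,\mathcal S)}\le2+9\,\mathbb E\big\|\mathbb E[\Sigma_{i-1}\mid\mathcal T_{i-1,0}]\big\|_F^2\le2+54\sum_{l<i}d_l.\tag{19}$$

*Step 3: Bounding one contribution.* Fix $l<i$. Let $U$ consist of the first $l-1$ indices and the last $L_{\ell-1}-l+1\ge3K$ indices of the ordering. It is a uniform set of size $L_{\ell-1}$, and $n_l$ is uniform outside it.

Let $\mathcal H$ be generated by the ordering, $Z$, $G_U$, $V$, the vectors $\beta_1,\dots,\beta_{l-1}$, and the referee's coins up to step $l$. Given $\mathcal H$, the query $w_l$ is fixed and $\omega_l$ is a function of $B_{n_l}$. The conditional law $\pi$ of $G_{n_l}$ depends only on $(U,n_l,Z,G_U)$. So do the associated $\iota$ and $\mathcal S'_{D'}$.

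The field $\mathcal T_{l,3K}$ is contained in the one generated by $\mathcal H$ and the answer at step $l$. Closed messages contribute nothing to $d_l$. We apply Lemma 2 given $\mathcal H$, together with (9) and $|\alpha_l|_*\le2^sR_1$, to obtain
$$d_l\le Cs\,\mathbb E\Big[\iota\Big(1+\sum_{D'\in\mathcal D}\frac{|V^{\mathsf T}w_l|_*^2+R_1^2}{D'\,r^2(w_l,\mathcal S'_{D'})}\Big)\Big].\tag{20}$$

*Step 4: Passing to the smaller pool.* Condition on $(U,n_l)$, and reweight the law of $(Z,G_U)$ in proportion to $\iota$. The first $l-1$ steps, followed by the query $w_l$ for the now fixed index $n_l$, form a game on the pool $U$. Its ordering is uniform, and $(G_U,\mathcal S'_{D'})$ is still independent of the remaining randomness.

We check its budget. Let $F=e^{\lambda_\ell M}$, and let $\psi_z(G_U)$ be the density of $(Z=z,G_U)$ before reweighting. Then $\sum_z\psi_z\le F$, and $\pi$ has density at most $F/\psi_z$. Since $\iota\ge1/N$, the reweighted density of $G_U$ is at most
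$$N\sum_z\psi_z\Big(\frac1N+\frac1M\ln\frac F{\psi_z}\Big)\le F\Big(1+\frac NM\ln(|\mathcal Z|+1)\Big)\le e^MF.$$
The new game therefore has budget $\lambda_{\ell-1}$, and (20) gives
$$d_l\le Cs^2\big(\Phi_{\ell-1}+R_1^2/\tau^2\big)\,\mathbb E\iota.\tag{21}$$

*Step 5: Average knowledge of one sample.* Let $a_j$ be the expected relative entropy, with respect to $P$, of a random sample's pair given $Z$ and the pairs of $j$ other random samples. Convexity of relative entropy makes $a_j$ nondecreasing. The chain rule gives $\sum_{j<L_\ell}a_j\le\lambda_\ell M+\ln|\mathcal Z|$. Hence
$$\mathbb E\iota=\frac1N+\frac{a_{L_{\ell-1}}}M\le\frac1N+\frac{\lambda_\ell+Cs^2D}{\lfloor L/(4s)\rfloor}\le\frac{Cs^3D}L.$$
Substituting into (21) and (19) yields $\Phi_\ell\le2+C\theta s^5(\Phi_{\ell-1}+R_1^2/\tau^2)$. For small $c$ this is (18). ∎

## Appendix E. Proof of Theorem 1

At least one epoch is always necessary, so we may assume that (12) exceeds $1$. Write $A_n=B_n^{\mathsf T}B_n$.

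*Step 1: The losses are admissible.* By Gaussian concentration, with probability at least $0.99$,
$$\|\bar V\|\le2,\qquad\|\beta_{n,a}\|\le2,\qquad\|\bar V^{\mathsf T}A_n\bar V/p-I\|\le8^{-s}\quad\text{for all }n,a.\tag{22}$$
The function $f_n$ is a Moreau envelope composed with $B_n$. It is convex and $9$-smooth, and its gradient is $A_n(w-\bar V\alpha)$, where $\alpha$ is the unique minimizer in (3). For $\|w\|\le3R$ we have $0\le f_n\le41R^2$. Hence $\|\nabla f_n\|\le CR$ and $\|\alpha\|_1\le0.41R_1$ there.

It follows that the Hessian of $\chi f_n$, defined almost everywhere, has norm at most an absolute constant $C_0$. It is positive semidefinite outside the shell $2R\le\|w\|\le3R$. On that shell, the convex term $C_0(\|w\|-R)_+^2$ has Hessian at least $C_0I$.

We choose $C_1$ so that $\tau R\le\nu_0$ and so that, under (22), the value, gradient and Hessian of $\tau\chi e_n$ are bounded by $\nu_0$. Then every $Q_n$ is $\nu_0$-strongly convex and $\delta_0$-smooth for an absolute constant $\delta_0$. Let $T$ be the largest multiple of $2s$ not exceeding $\sqrt{\kappa/(400\delta_0m)}$. Then $\delta_0/\nu_0\le\kappa$.

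*Step 2: The chain.* Let $\|w\|\le3R$ and $y_k=\alpha_k+v_k^{\mathsf T}A_n(w-\bar V\alpha)/p$. Under (22), $|y_k-v_k^{\mathsf T}A_nw/p|\le4^{-s}/2$. With $\alpha_{T+1}=0$, the optimality conditions in (3) imply
$$|\alpha_k|\le\Big(|y_k|+\tfrac18\big(|\alpha_{k-1}|+|\alpha_{k+1}|\big)-\vartheta\Big)_+.\tag{23}$$
These facts also hold for the free coordinates when all coefficients after some segment are constrained to vanish.

Suppose $|y_k|\le\vartheta/2$ throughout the last free segment. Along it, $\bar\alpha_k=\max_{j\ge k}|\alpha_j|$ satisfies $\bar\alpha_k\le(\bar\alpha_{k-1}/4-\vartheta/2)_+$. Since $4^{-s}R_1\le\vartheta/2$, we conclude that
$$\alpha\text{ vanishes on the core of that segment.}\tag{24}$$

*Step 3: The ideal run.* Fix the algorithm's random string. Cut each epoch into windows: when $L$ samples remain, the next window has $\lfloor\theta L\rfloor+1$ steps. There are at most $Cs^6$ windows per epoch. If the algorithm uses fewer epochs than (12), with $c$ small, it has at most $T/(2s)-1$ windows and makes at most $NT$ queries.

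In the *ideal run*, window $a$ is answered using the loss obtained by setting all coefficients and gates after segment $a$ to zero. Everything before window $a$ is then independent of the links and gate data of segments $a,a+1,\dots$.

The event on which the pairs were conditioned has probability at least $(N\kappa)^{-CM}$, with $C$ independent of $C_2$. Indeed, the mean of the $c_n$ is independent of their deviations from it, and it has norm at most $\tau$ with probability at least $(c\tau/(NR_1))^M$.

Fix the orders and the segments before $a$. The state at the start of the current epoch is then a function of the pairs. Let $\mathcal P$ be any set of samples. The joint density of the state and the pairs outside $\mathcal P$ is below $2^{-S}e^{-M}$ with probability at most $e^{-M}$. Outside that event,
$$\text{given the state and the other pairs, }G_{\mathcal P}\text{ has density at most }e^{msM}.\tag{25}$$
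This conditional law does not depend on the order of the current epoch.

*Step 4: Typical queries.* A query with $\|w\|>3R$ returns $c_n$ plus a known vector in both runs. Consider a query with $\|w\|\le3R$ to sample $n$ in window $a$ of the ideal run.

The threshold $u_{n,a}$ has not been used before. So the gate is locally constant, equal to $0$ or $1$, except with probability $32b/\vartheta^2=1/(100NT)$.

Next apply (25) with $\mathcal P=\{n\}$, and let $\mathcal S$ be the largest subspace from Lemma 1 for this conditional law. It is independent of segment $a$. Conditioning further on that segment fixes $w$ and does not change the law of $G_n$. For a link $v_k$ of the segment, apply (6) with $x=0$ to the component $P_{\mathcal S^\perp}v_k$, and use $\mathbb E\|P_{\mathcal S}v_k\|^2\le M^{-3/4}$ for the rest. This gives
$$\mathbb E\big(w^{\mathsf T}(A_n-pI)v_k\big)^2\le CR^2s\,64^{-s}.$$
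By Markov's inequality and a union bound, except with probability $0.01$ and the failure of (22), all such queries satisfy
$$|y_k-v_k^{\mathsf T}w|\le4^{-s}\quad\text{throughout the current segment.}\tag{26}$$

*Step 5: A window is a game.* Condition on the state, the earlier segments, the buffer of segment $a$, the orders up to the start of window $a$, and the pairs already visited in this epoch. Let the pool be the unvisited samples. Let $V$ be the core of segment $a$, and let $\mathcal O$ be the span of all preceding links. By (25), the budget is $ms$. The player simulates the algorithm, and plays $0$ in place of any query outside the ball of radius $3R$.

The referee uses $u_{n,a}$ as its coin. If the gate equals $1$, its message consists of the minimizer and the value of the truncated problem (3), rounded to multiples of $1/M$. The core coefficients form the game's vector $\alpha$, and the other coefficients determine $o$. If the gate is not $1$, or the message would break a rule of the game, the referee says *closed*. We may take $\ln|\Omega|\le(T+1)\ln(3R_1M)\le\sqrt M$. Under (22) and (26) there are two cases.

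*The gate is locally $0$.* Then $|y_k|\le\vartheta/2$ on the segment, and (24) applies. The player can compute the gradient from $G_n$ and the conditioned data.

*The gate is locally $1$.* Taking weighted norms in (23) gives
$$|\alpha_{\rm core}|_*\le|V^{\mathsf T}w|_*+1+\tfrac18\big(\tfrac52|\alpha_{\rm core}|_*+R_1\big).$$
So (9) holds, also after rounding. Only term $a$ of (4) is present near $w$. Up to a known vector, the gradient is $c_n+\chi(w)B_n^{\mathsf T}z+z'\nabla\chi(w)$, where
$$z=B_n(w-\bar V\alpha)+\tau\beta_{n,a},\qquad z'=f+\tau\beta_{n,a}^{\mathsf T}B_nw+\tau\beta'_{n,a},$$
and $\alpha,f$ are the full minimizer and the value of the truncated problem.

The variables $\beta_{n,a},\beta'_{n,a}$ have not been used before. Deleting the middle term of $z'$ and rounding $f$ and $\alpha$ therefore changes the law of $(z,z')$, in total variation, by at most a moderate quantity times $M^{-1/2}$. After this change, the player can generate the gradient from $(\omega,Y)$ by drawing $\beta'_{n,a}$ itself.

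The window can thus be coupled with the game, outside the exceptional events already counted and these total-variation errors. By Lemma 4 and (9), the last core coefficient in the game exceeds $3\vartheta$ in absolute value with probability at most a moderate quantity times $4^{-s}$. Summing over all queries, with probability at least $0.95$, (22) holds and this coefficient has absolute value at most $4\vartheta$ throughout the ideal run.

*Step 6: The ideal run is the true run.* For a query in window $a$, the later links are independent of $w$, $A_n$ and the truncated residual $w-\bar V\alpha$. Except with total probability $0.01$, all later gates vanish near $w$, and every later link satisfies $|v_k^{\mathsf T}A_n(w-\bar V\alpha)|/p\le\vartheta/2$.

Together with Step 5, this gives $|v_k^{\mathsf T}A_n(w-\bar V\alpha)/p+\alpha_{k-1}/8|\le\vartheta$ for every later link. This is the optimality condition for $\alpha_k=0$ in (3). The truncated minimizer is therefore the true one, and the two runs agree.

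*Step 7: The output is inaccurate.* The ideal output $\widehat w$ is independent of the last segment. Suppose $\|\widehat w\|\le R$. Except with probability $0.01$, the hypothesis of (24) then holds at $\widehat w$ for every $n$. Hence $\alpha_T=0$, and Cauchy–Schwarz gives $f_n(\widehat w)\ge p/(16T)$. Thus $J(\widehat w)\ge p/(16T)-2\nu_0$. If $\|\widehat w\|>R$, the term $\nu_0\|w\|^2$ gives the same bound.

On the other hand, choosing $\alpha=\mathbf 1$ shows that
$$J(\bar V\mathbf 1)\le p\vartheta T+4\nu_0T+2\nu_0=\frac p{50T}+2\nu_0.$$
With probability at least $0.9$, therefore, (22) holds and
$$\frac{\delta_0}2\|\widehat w-w^\star\|^2\ge J(\widehat w)-J(w^\star)\ge\frac p{50T}.$$
Under (22), $\|w^\star\|$ and $\|\nabla Q_n(0)\|/\delta_0$ are bounded by a deterministic moderate quantity $\varrho$. The rescaled losses $\frac{\delta}{\delta_0\varrho^2}Q_n(\varrho w)$ satisfy Assumption 1, and the squared error remains above $(N\kappa)^{-C}$. Averaging over the random string and the losses gives one admissible problem on which the algorithm fails with probability at least $0.9$. ∎

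## Appendix F. Proof of Lemma 5

Each $H_n$ is $\rho$-strongly convex and $2\delta$-smooth. Put
$$a_n(w)=\nabla H_n(w)-\nabla H_n(w^\circ),\qquad \xi_n=\frac1N\sum_ja_j(y)-a_n(y).$$
The direction in (13) is $a_n(w)+\xi_n$. The $\xi_n$ have mean zero and mean square $\varsigma^2\le\Gamma(y)$.

The stored samples arrive as a uniform sequence $n_0,\dots,n_{m-1}$ of distinct indices. Let $w_0=y,\dots,w_m$ be the iterates if all of them were used. Put $b_i=\mathbb E\|a_{n_i}(w_i)\|^2$ and $\bar b=\frac1m\sum_{i<m}b_i$.

For $j<i$, let $w_i^{(j)}$ be iterate $i$ after exchanging $n_j$ and $n_i$. By exchangeability, for any functions $\varphi_n$,
$$\frac1N\sum_n\mathbb E\varphi_n(w_i)=\frac{N-i}N\,\mathbb E\varphi_{n_i}(w_i)+\frac1N\sum_{j<i}\mathbb E\varphi_{n_i}(w_i^{(j)}).\tag{27}$$
Each update is nonexpansive, and the two runs use different samples only at step $j$. Hence $\mathbb E\|w_i^{(j)}-w_i\|^2\le8\mu^2(b_j+\varsigma^2)$, and
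$$\frac1N\sum_{j<i}\mathbb E\|w_i^{(j)}-w_i\|^2\le8\mu^2(\bar b+\varsigma^2).$$
Apply (27) to $\varphi_n(w)=\xi_n^{\mathsf T}(w-w^\circ)$ and to $\varphi_n(w)=\|a_n(w)\|^2$. This gives
$$\big|\mathbb E\,\xi_{n_i}^{\mathsf T}(w_i-w^\circ)\big|\le\mu(\bar b+3\varsigma^2),\qquad\mathbb E\,\Gamma(w_i)\le2b_i+64\delta^2\mu^2(\bar b+\varsigma^2).\tag{28}$$
Strong convexity and cocoercivity give $2a_n(w)^{\mathsf T}(w-w^\circ)\ge\rho\|w-w^\circ\|^2+\|a_n(w)\|^2/(2\delta)$. Expanding $\|w_{i+1}-w^\circ\|^2$, summing over $i$, and using the first bound in (28), we obtain
$$\rho\,\mathbb E\|y^+-w^\circ\|^2+\frac{\bar b}{2\delta}\le\frac{\|y-w^\circ\|^2}{\mu m}+4\mu\bar b+8\mu\varsigma^2.$$
Since $\mu=1/(400\delta)$ and $1/(\mu m)=\rho/2$, the second bound in (28) now yields
$$\mathbb E\,W(y^+)\le\frac\rho2\|y-w^\circ\|^2+\frac{0.03\,\varsigma^2}\delta\le\frac12W(y).\qquad∎$$

## Appendix G. Proof of Theorem 2

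We use the following consequence of [18, Proposition 4]. Let $F$ be $\rho$-smooth and $\nu'$-strongly convex. Run Nesterov's method with step $1/\rho$, momentum $(1-\sqrt{\nu'/\rho})/(1+\sqrt{\nu'/\rho})$, and gradient errors of norm at most $\eta$. Its iterates satisfy
$$F(x_k)-\min F\le4\big(1-\sqrt{\nu'/\rho}\big)^k\big(F(x_0)-\min F\big)+4k^2\eta^2/\nu'.\tag{29}$$

Let $m\ge800$. The envelope $J_\rho$ has minimizer $w^\star$, is $\rho$-smooth, and is strongly convex with $\nu'=\rho\nu/(\rho+\nu)$. Starting from $x_0=0$, (29) reaches accuracy $\epsilon$ in $O((1+\sqrt{\kappa/m})\ell)$ iterations if $\eta=\delta e^{-C\ell}$.

As long as the errors obey this bound, (29) keeps every center within $e^{O(\ell)}$ of the origin. Starting from $y=z$, Lemma 5 shows that $O(\ell)$ rounds reduce $\mathbb E\|y-w^\circ\|^2$ below $e^{-C'\ell}$, for any prescribed constant $C'$. By Markov's inequality and a union bound, with probability at least $2/3$ all gradient errors are at most $\eta$ and all points $y$ have norm $e^{O(\ell)}$. The stored gradients then have norm $\delta e^{O(\ell)}$.

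At each epoch boundary, round the stored points, and the stored gradients divided by $\delta$, to a grid of mesh $e^{-C''\ell}/\sqrt M$. Abort if a norm bound fails. A ball of radius $e^{O(\ell)}$ contains $e^{O(M\ell)}$ grid points, so the state has $O(mM\ell)$ bits.

The updates are nonexpansive, so rounding moves $y^+$ by $O(me^{-C''\ell})$. Lemma 5 then holds with factor $3/4$ and an additive term $O(\delta m^2e^{-2C''\ell})$. Rounding an outer iterate is equivalent to a further gradient error. For large $C''$, neither effect changes the conclusions.

If $m<800$, apply (29) directly to $J$, computing one full gradient per epoch. With two gradients per sample, take $m=N$ and recompute $\nabla H_n(y)$ in (13). ∎
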